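\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Val}{Val}

\title{The Exact Bayesian Disclosure Risk of\\ Composed Differentially Private Releases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency can choose its privacy budget by limiting how far a release may raise an adversary's probability of disclosure. Kazan and Reiter bound this increase for a release satisfying pure differential privacy. We find the exact worst-case increase, at every confidence level, for any number of adaptively chosen and concurrently queried mechanisms with arbitrary $f$-DP guarantees. One explicit family of mechanisms is the worst case for all priors and confidence levels. The result gives a necessary and sufficient condition for a budget to meet a risk profile, in closed form for $(\varepsilon,\delta)$-DP and Gaussian DP. It cannot be deduced from privacy guarantees for pairs of datasets, even optimal ones. We also relax the independence assumption, with exact results for fixed-size and cluster samples and asymptotically exact results for hierarchical models.
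\end{abstract}

\section{Introduction}

An agency that publishes under differential privacy (DP) \cite{DMNS} has to decide how large a privacy budget to spend. Kazan and Reiter \cite{KR} base this decision on disclosure risk. Their adversary assigns probability $p$ to a target being in the data, and probability $q$ to the target having a sensitive value if included. Suppose the adversary regards the target's record as independent of the others. The main theorem of \cite{KR} states that an $\varepsilon$-DP release multiplies the probability of disclosure by at most
\begin{equation}\label{eq:KR}
\frac{1}{pq+e^{-\varepsilon}(1-p)+e^{-2\varepsilon}p(1-q)}.
\end{equation}
Inverting \eqref{eq:KR} turns a tolerance for risk into a value of $\varepsilon$.

In practice, agencies make many releases, use Gaussian noise or subsampling, and operate interactive query systems. Then \eqref{eq:KR} either does not apply, or applies with the summed budget and describes an outcome that may be extremely unlikely. Later work obtains bounds that hold with high probability, by converting the overall guarantee to probabilistic DP \cite{KSZJY,Sor}. These bounds give sufficient conditions on the budget. An exact answer faces an obstacle. The adversary weighs three hypotheses: absent, present with a sensitive value, and present with another value. Optimal composition theorems \cite{KOV,DRS,Lyu,VZ} compare only two datasets at a time.

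We prove an optimal composition theorem for the disclosure problem itself. Our contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite{KR} on the adversary, we find the smallest bound on relative risk that holds with probability $1-\beta$ for every adaptive or concurrent composition of mechanisms with given $f$-DP guarantees (Theorem~\ref{thm:risk}). The bound \eqref{eq:KR} is the case of one pure DP mechanism.
\item We characterize the budgets that meet a risk profile. For $(\varepsilon,\delta)$-DP we give the largest admissible $\varepsilon$ in closed form (Theorem~\ref{thm:budget}).
\item We extend the bound to arbitrary dependence among records. It is sharp up to $O(N^{-1/2})$ for exchangeable hierarchical models on $N$ individuals (Theorem~\ref{thm:hier}), and a variant is exactly sharp for fixed-size and cluster samples (Theorem~\ref{thm:ref}).
\end{itemize}

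\section{Background and Motivation}

\subsection{Differential Privacy}

A dataset is a vector $x=(x_1,\dots,x_N)$ indexed by the population. Each $x_l$ lies in a countable set $\cY$, or equals $\bot$ if individual $l$ is absent. Let $d(x,x')$ be the least number of additions and removals of records that turn $x$ into $x'$.

A \emph{test} is a measurable function $\phi$ with values in $[0,1]$, and $P\phi$ is its mean under $P$. A \emph{power function} is a continuous, concave, nondecreasing $g:[0,1]\to[0,1]$ with $g(\alpha)\ge\alpha$. A pair of laws $(P,P')$ \emph{obeys} $g$ if
\[
P\phi\le g(P'\phi)\quad\text{for every test }\phi .
\]
This property is preserved when the same randomized map is applied to both laws. We call $g$ \emph{symmetric} if $(P',P)$ obeys $g$ whenever $(P,P')$ does.

Mechanisms may be interactive. On dataset $x$, after a history $h$ of its own queries and answers, a mechanism answers query $e$ with $o$ with probability $\kappa_x(o\mid h,e)$. Queries and answers are discrete, like the outputs in \cite{KR}, and there is an arbitrary finite cap on the number of rounds. A mechanism is \emph{$g$-private} if, for every querying strategy and every $x'$ obtained by adding a record to $x$, the transcript laws $(P_{x'},P_x)$ obey $g$.

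For symmetric $g$, this is unbounded $f$-DP with $f=1-g$ \cite{DRS}. In particular, $(\varepsilon,\delta)$-DP and $\mu$-Gaussian DP correspond to the symmetric functions
\begin{equation}\label{eq:gs}
g(\alpha)=\min\{1,\ \delta+e^{\varepsilon}\alpha,\ 1-e^{-\varepsilon}(1-\delta-\alpha)\}
\quad\text{and}\quad
g(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu),
\end{equation}
where $\Phi$ is the standard normal distribution function. Asymmetric $g$ arise from subsampling.

\begin{defi}[Release]
Fix power functions $g_1,\dots,g_k$, and let $M_j$ be any $g_j$-private mechanism. An analyst with no other access to the data queries $M_1,\dots,M_k$, which use independent randomness. The analyst chooses each query, and the mechanism that receives it, in light of all earlier answers. A \emph{release} $T^*$ is any discrete, possibly randomized, function of the transcript.
\end{defi}

Ordinary adaptive composition is the case where $M_j$ is queried once, with the earlier outputs as its query.

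\subsection{Bayesian Measures of Disclosure Risk}

The adversary treats the dataset as a random vector $X$. We write $\Pm$ and $\E$ for probability and expectation under the adversary's model. Fix a target $i$ and a set of sensitive values $\emptyset\ne\cS\subsetneq\cY$. The disclosure event is $A=\{X_i\in\cS\}$. Put
\[
p=\Pm[X_i\ne\bot],\qquad q=\Pm[A\mid X_i\ne\bot],
\]
and suppose $pq>0$. As in \cite{KR}, the absolute and relative disclosure risks are
\[
a_i(T^*)=\Pm[A\mid T^*],\qquad r_i(T^*)=a_i(T^*)/(pq).
\]
We code the three hypotheses by $z(y)=1$ for $y\in\cS$, $z(\bot)=0$, and $z(y)=-1$ for $y\in\cY\setminus\cS$.

\subsection{Risk Profiles}

A risk profile $r^*(p,q)\ge1$ specifies the relative risk that the agency tolerates at each prior \cite{KR}. Outside pure DP, rare outputs can bring the posterior arbitrarily close to one. The agency therefore also picks a level $\beta\in(0,1)$ and requires
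\begin{equation}\label{eq:profile}
\Pm[\,r_i(T^*)>r^*(p,q)\mid A\,]\le\beta .
\end{equation}
Conditioning on $A$ keeps the requirement from becoming easy merely because $A$ is rare.

\section{Theoretical Results}

We state the main results here. Supporting results are in Appendix~\ref{app:results}, and all proofs are in Appendix~\ref{app:proofs}. We begin with the two assumptions of \cite{KR}. The first is in force throughout, and the second is relaxed in Section~\ref{sec:dep}.

\begin{asm}\label{as:1}
The adversary's model uses the true conditional law of $T^*$ given $X$.
\end{asm}

\begin{asm}\label{as:2}
Under the adversary's model, $X_i$ is independent of the remaining coordinates $X_{-i}$.
\end{asm}

\subsection{The Exact Risk}

\begin{defi}[Canonical Laws]
For a power function $g$, let $Q^g_1$ be the law on $[0,1]$ with distribution function $g$. Let $Q^g_0$ be uniform, and let $Q^g_{-1}$ be the image of $Q^g_1$ under $u\mapsto1-u$. Write $Q_z=Q_z^{g_1}\otimes\dots\otimes Q_z^{g_k}$. The $j$th \emph{canonical mechanism} outputs one draw from $Q^{g_j}_{z(x_i)}$.
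\end{defi}

For a test $\psi$ on $[0,1]^k$, let $c(\psi)=(1-p)Q_0\psi+p(1-q)Q_{-1}\psi$. Define
\begin{equation}\label{eq:defs}
V(\lambda)=\sup_\psi\{\lambda Q_1\psi-c(\psi)\},\qquad
C(\beta)=\inf\{c(\psi):Q_1\psi\ge\beta\},
\end{equation}
\begin{equation}\label{eq:rbeta}
r_\beta(p,q)=\frac1{pq+C(\beta)/\beta},\qquad
H_{p,q}(a)=\sup_\psi\{(1-a)pq\,Q_1\psi-a\,c(\psi)\}.
\end{equation}
Each optimization is a Neyman--Pearson problem for explicit laws and is solved by a likelihood ratio test. Moreover, $C(\beta)=\max_{\lambda\ge0}\{\lambda\beta-V(\lambda)\}$. The following inequality is the key step.

\begin{lem}\label{lem:key}
Under Assumptions \ref{as:1} and \ref{as:2}, let $B$ be either $A$ or an event $\{X_i=y\}$ of positive probability, with $y\in\cY\cup\{\bot\}$. For every release, test $\phi$ and $\lambda\ge0$,
\begin{equation}\label{eq:key}
\lambda\,\E[\phi(T^*)\mid B]-\E[\phi(T^*)\one_{A^c}]\le V(\lambda).
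\end{equation}
\end{lem}

\begin{thm}\label{thm:risk}
Fix $g_1,\dots,g_k$, a level $\beta\in(0,1)$, and any model satisfying Assumptions \ref{as:1} and \ref{as:2}.
\begin{enumerate}
\item[(a)] Every release satisfies $\Pm[\,r_i(T^*)>r_\beta(p,q)\mid B\,]<\beta$ for each $B$ as in Lemma~\ref{lem:key}.
\item[(b)] For every $r<r_\beta(p,q)$, some release satisfies $\Pm[\,r_i(T^*)>r\mid A\,]>\beta$.
\item[(c)] For every $a\in(0,1)$, the supremum of $\E(a_i(T^*)-a)_+$ over all releases is $H_{p,q}(a)$.
\end{enumerate}
In (b) and (c), it suffices to post-process rounded outputs of the canonical mechanisms.
\end{thm}

Part (a) holds conditionally on the target's true record, however unlikely the adversary considers that record. It also bounds the probability that the risk \emph{ever} exceeds $r_\beta$ during the interaction, since $T^*$ may be the transcript stopped when this first happens. Part (c) says that the canonical posterior dominates every other posterior in the convex order. Neither adaptivity nor interleaving raises the worst-case risk.

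Inverting Theorem~\ref{thm:risk} gives the admissible budgets.

\begin{thm}\label{thm:budget}
Under Assumptions \ref{as:1} and \ref{as:2}, every release satisfies \eqref{eq:profile} if and only if $r_\beta(p,q)\le r^*(p,q)$. For one $(\varepsilon,\delta)$-DP mechanism, with $\delta<\beta\le1/2$ and $\eta=\delta/\beta$,
\begin{equation}\label{eq:closed}
r_\beta(p,q)=\frac1{pq+e^{-\varepsilon}(1-\eta)(1-p)+e^{-\varepsilon}\big(e^{-\varepsilon}(1-\eta)-\eta\big)_+\,p(1-q)}.
\end{equation}
In this case put $b=1/r^*(p,q)-pq$ and $K=(1-p)(1-\eta)-p(1-q)\eta$. If $b\le0$, every $\varepsilon$ is admissible. Otherwise $\varepsilon$ is admissible if and only if
\begin{equation}\label{eq:eps}
\varepsilon\le\log\max\left\{\frac{(1-p)(1-\eta)}{b},\ \frac{K+\sqrt{K^2+4bp(1-q)(1-\eta)}}{2b}\right\}.
\end{equation}
\end{thm}

The budget for a whole profile is the infimum of \eqref{eq:eps} over $(p,q)$. A negative value means that $\delta$ is too large. When $\delta=0$, \eqref{eq:closed} equals \eqref{eq:KR} for every $\beta\le1/2$, and letting $\beta\downarrow0$ recovers Theorems 1 and 2 of \cite{KR}.

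\subsection{Dependent Records}\label{sec:dep}

We now drop Assumption~\ref{as:2}. The auxiliary variables below are jointly distributed with $X$, and are conditionally independent of the release given $X$.

\begin{thm}\label{thm:hier}
Let $W$ be any variable given which $X_i$ and $X_{-i}$ are independent. The choice $W=X_{-i}$ is always available. Let $p(W),q(W)$ be the conditional versions of $p,q$, and let $\bar H(a)=\E H_{p(W),q(W)}(a)$. For every release and $a\in(0,1)$,
\[
\E(a_i(T^*)-a)_+\le\bar H(a).
\]
Suppose also that $X_1,\dots,X_N$ are i.i.d.\ given $W$, that $N\ge3$, and that $\tau=\max_\alpha\{g_1(\alpha)-\alpha\}>0$. Then the supremum of the left side over releases is at least
\[
\bar H(a)-\frac{2}{\tau\sqrt{\lfloor (N-1)/2\rfloor}}.
\]
\end{thm}

If the other records determine the target's status, conditioning on $X_{-i}$ gives away too much. We can then compare $X$ with a different reference dataset. For an integer $z\ge1$, let $Q_z^g$ have distribution function $g^{\circ z}$, the $z$-fold iterate of $g$. Let $Q^g_{-z}$ be its reflection, and form the products $Q_z$ as before.

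\begin{thm}\label{thm:ref}
Let the $g_j$ be symmetric. Let $R$ be a random dataset and $Z$ a random integer with $A=\{Z>0\}$ and $d(X,R)\le|Z|$. Given $(X,R,Z)$, draw $U\sim Q_Z$. Define $r_\beta$ by \eqref{eq:rbeta} with
\[
C(\beta)=\inf\{\E[\psi(R,U)\one_{A^c}]:\E[\psi(R,U)\mid A]\ge\beta\}.
\]
For every release and all $a,\beta\in(0,1)$,
\[
\Pm[\,r_i(T^*)>r_\beta\mid A\,]<\beta,\qquad
\E(a_i(T^*)-a)_+\le\E(\Pm[A\mid R,U]-a)_+ .
\]
Suppose $R$ is independent of $Z$, and $Z=\zeta(X)$ for an integer statistic with $|\zeta(x)-\zeta(x')|\le d(x,x')$. Then both bounds are sharp in the sense of Theorem~\ref{thm:risk}(b) and (c).
\end{thm}

\section{Using the Exact Risk for Setting Budgets}

We work out the canonical laws in three common settings.

\begin{exa}\label{ex:pure}
An agency operates $k$ query systems, each satisfying $\varepsilon$-DP.
\end{exa}

Put $\theta=1/(1+e^\varepsilon)$. A canonical output matters only through which of $[0,\theta]$, $(\theta,1-\theta)$ and $[1-\theta,1]$ contains it. This is equivalent to observing the sign of the geometric mechanism applied to $z(x_i)$. Counting the $l$ outputs in the first interval and the $n$ outputs in the last gives
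\[
V(\lambda)=\sum_{l+n\le k}\frac{k!\,\theta^{l+n}(1-2\theta)^{k-l-n}}{l!\,n!\,(k-l-n)!}
\Big[\lambda e^{\varepsilon(2l-k)}-(1-p)-p(1-q)e^{\varepsilon(2n-k)}\Big]_+ .
\]
For $q=1$, this reduces to the binomial sum of \cite{KOV}. For $q<1$, the joint law of $(l,n)$ matters. Proposition~\ref{prop:pair} shows that the exact privacy curves of all three pairs of hypotheses do not suffice to obtain the risk, already for $k=3$.

\begin{exa}\label{ex:sgd}
An agency runs $k$ steps of noisy gradient descent. Each step keeps each record independently with probability $\gamma$, sums gradients of norm at most one, adds Gaussian noise of standard deviation $1/\mu$ per coordinate, and rounds the result.
\end{exa}

Each step is $g$-private with $g(\alpha)=(1-\gamma)\alpha+\gamma\Phi(\Phi^{-1}(\alpha)+\mu)$ \cite{DRS,ZDW}. After the change of variable $u\mapsto-\Phi^{-1}(u)$, the canonical laws are
\[
Q^g_z=(1-\gamma)\mathcal N(0,1)+\gamma\,\mathcal N(z\mu,1),\qquad z\in\{-1,0,1\}.
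\]
These arise from the algorithm itself when the target's gradient is $z(x_i)$ and all other gradients vanish. Theorem~\ref{thm:risk} is therefore sharp within this class of algorithms.

Proposition~\ref{prop:clt} describes long runs with $k\gamma^2(e^{\mu^2}-1)=\sigma^2$. The three hypotheses become standard Gaussians in the plane. Their means form an isosceles triangle with legs $\sigma$ and base $\sigma(2+2e^{-\mu^2})^{1/2}$. The limiting guarantee of $\sigma$-Gaussian DP records only the legs, so an analysis based on it must allow a base of $2\sigma$.

\begin{exa}\label{ex:srs}
An agency draws a simple random sample of known size $n$, with $0<n<N$. Values are independent across individuals and independent of the sampling.
\end{exa}

Assumption~\ref{as:2} fails, since the number of other records reveals whether $i$ is present. Form $R$ by deleting $i$'s record if present, and a uniformly chosen record otherwise. Let $Z=1$ on $A$ and $Z=-1$ on $A^c$. In either case $R$ is a simple random sample of $n-1$ other individuals, so it is independent of $Z$. Also $Z=\zeta(X)$ for
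\[
\zeta(x)=\one\{x_i\in\cS\}-\one\big\{\#\{l:x_l\ne\bot\}-\one\{x_i\in\cS\}\ge n\big\},
\]
and adding a record changes at most one of the two terms. By Theorem~\ref{thm:ref}, the exact risk for symmetric guarantees is $r_\beta(1,pq)$, where $p=n/N$.

The sampling design can thus matter a good deal. For $p=0.05$ and $r^*=\max\{0.15/(pq),3\}$, the budget found in \cite{KR} under Assumption~\ref{as:2} is $\varepsilon=\log(2.85/0.85)\approx1.21$. With a known sample size and $\beta\le1/2$, the largest budget that is safe for all pure DP mechanisms is exactly half of this.

Cluster samples are similar. Suppose $i$'s household of $s$ people is included as a block, is independent of everyone else, and has known values except for $i$'s. Let $R$ be the data with $i$ excluded and the other $s-1$ members included. Let $\zeta(x)$ be $z(x_i)$ minus the number of other members who are absent. Theorem~\ref{thm:ref} is then sharp, with $Z$ equal to $1$, $-1$ and $1-s$ with probabilities $pq$, $p(1-q)$ and $1-p$.

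\section{The Trade-off in Privacy and Utility}

Suppose $M_j$ satisfies $\mu_j$-Gaussian DP, and let $\mu^2=\sum_j\mu_j^2$. The canonical outputs have a sufficient statistic with law $\mathcal N(z\mu,1)$. One threshold test minimizes both terms of $c(\psi)$, so
\begin{equation}\label{eq:gauss}
r_\beta(p,q)=\frac{\beta}{pq\beta+(1-p)\,\Phi(\Phi^{-1}(\beta)-\mu)+p(1-q)\,\Phi(\Phi^{-1}(\beta)-2\mu)}.
\end{equation}

\begin{exa}
An agency will publish $100$ integer statistics, each of sensitivity one. It wants relative risk at most $5$ against an adversary with $p=0.5$ and $q=0.1$.
\end{exa}

The bound \eqref{eq:KR} allows a total $\varepsilon\approx1.40$. Divided equally, this calls for geometric noise with standard deviation about $101$. If the agency accepts $\beta=0.01$, then \eqref{eq:gauss} allows $\mu\approx0.477$, or Gaussian noise with standard deviation about $21$. The saving is the familiar benefit of allowing a small failure probability. Theorem~\ref{thm:risk} identifies its exact extent: no larger $\mu$ ensures the agency's requirement.

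\section{Relationship to Prior Work}

The framework and the bound \eqref{eq:KR} are due to Kazan and Reiter \cite{KR}. The closest subsequent work is by Kazan, Sharma, Zhang, Jiang and Yan \cite{KSZJY}. They treat membership ($q=1$) for an adversary who knows all other records, and they suggest that analogous results may hold under independence. Under $(\varepsilon,\delta)$-DP they replace $e^\varepsilon$ by $(\beta e^\varepsilon+\delta)/(\beta-\delta)$, which controls both tails of the posterior. By \eqref{eq:closed}, the exact replacement for the upper tail is $\beta e^\varepsilon/(\beta-\delta)$. The numerical gain in that special case is slight. Our advance is exactness for membership and attributes together, under every composition.

S{\o}rensen et al.\ \cite{Sor} carry the conversion approach over to bounded DP. They also describe a 2025 extension by Kazan covering attribute disclosure, which we know only through their account. De Fondeville \cite{dF} studies the relative risk of membership attacks under $f$-DP. Kulynych et al.\ \cite{Kul} bound attack success probabilities under $f$-DP, and Pathiraja and Reiter \cite{PR} set budgets using posterior-to-posterior risks.

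For two datasets, optimal composition is due to Kairouz, Oh and Viswanath \cite{KOV} and Dong, Roth and Su \cite{DRS}; see also \cite{ZDW}. Concurrent versions were proved by Vadhan and Wang \cite{VW}, Lyu \cite{Lyu}, and Vadhan and Zhang \cite{VZ}. These results correspond to the case $q=1$ of Lemma~\ref{lem:key}. From the last two papers we take the idea of tracking the best distinguishing power that remains after each history.

The two-dataset theorems rest on one pair of laws that can simulate every private mechanism. Our three canonical laws cannot do this. In Example~\ref{ex:pure} with $k=1$, the total variation distance between $Q_0$ and $(Q_1+Q_{-1})/2$ is $(1-2\theta)(1-e^{-\varepsilon})$, while randomized response on membership achieves $1-2\theta$. We instead compare experiments only on decision problems with a fixed sign pattern, in the spirit of Lehmann \cite{Leh}, and show that this comparison survives concurrent composition.

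For symmetric $g$, the laws $Q^g_z$ are a version of the integer shifts of the canonical noise distributions of Awan and Vadhan \cite{AV}. The pair $Q^g_{\pm1}$ of Example~\ref{ex:sgd} appears in privacy accounting for substitution \cite{KJH}. For dependent data, Ghosh and Kleinberg \cite{GK} and Bai et al.\ \cite{Bai} bound worst-case odds ratios under pure DP. Song, Wang and Chaudhuri \cite{SWC} introduced bounded-distance couplings to this subject, and the reference dataset in Theorem~\ref{thm:ref} builds on that idea.

\section{Commentary}

An agency can compute the worst-case disclosure risk of an entire release program from three explicit laws per mechanism. Since the computation uses only the guarantees $g_j$, it consumes no privacy budget.

The results have limits. The $g_j$ are fixed in advance. The level $\beta$ applies to each target, sensitive set and prior separately, and the probability averages over the adversary's beliefs about the other records. Sharpness is over all mechanisms with the stated guarantees and all post-processing, so a particular release may be safer. Outside the stated classes of models, Theorems \ref{thm:hier} and \ref{thm:ref} are only upper bounds. We leave open the exact risk when the budgets are chosen adaptively, or when $\cS$ is chosen after a composed release is seen.

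\begin{thebibliography}{99}\small
\bibitem{AV} J.~Awan and S.~Vadhan. Canonical noise distributions and private hypothesis tests. \emph{Ann.\ Statist.}, 2023.
\bibitem{Bai} J.~Bai, G.~He, X.~Gu, D.~Kifer and K.~Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.
\bibitem{dF} R.~de Fondeville. Balancing the privacy-utility trade-off: How to draw reliable conclusions from private data. arXiv:2603.12753, 2026.
\bibitem{DRS} J.~Dong, A.~Roth and W.~J.~Su. Gaussian differential privacy. \emph{J.\ R.\ Stat.\ Soc.\ B}, 2022.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{GK} A.~Ghosh and R.~Kleinberg. Inferential privacy guarantees for differentially private mechanisms. arXiv:1603.01508, 2016.
\bibitem{KOV} P.~Kairouz, S.~Oh and P.~Viswanath. The composition theorem for differential privacy. \emph{IEEE Trans.\ Inform.\ Theory}, 2017.
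\bibitem{KR} Z.~Kazan and J.~P.~Reiter. Prior-itizing privacy: A Bayesian approach to setting the privacy budget in differential privacy. \emph{NeurIPS}, 2024. arXiv:2306.13214.
\bibitem{KSZJY} Z.~Kazan, S.~Sharma, W.~Zhang, B.~Jiang and Q.~Yan. Interpreting differential privacy in terms of disclosure risk. arXiv:2507.09699, 2025.
\bibitem{KJH} A.~Koskela, J.~J\"alk\"o and A.~Honkela. Computing tight differential privacy guarantees using FFT. \emph{AISTATS}, 2020.
\bibitem{Kul} B.~Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. \emph{NeurIPS}, 2025.
\bibitem{Leh} E.~L.~Lehmann. Comparing location experiments. \emph{Ann.\ Statist.}, 1988.
\bibitem{Lyu} X.~Lyu. Composition theorems for interactive differential privacy. \emph{NeurIPS}, 2022.
\bibitem{PR} R.~Y.~Pathiraja and J.~P.~Reiter. Setting the privacy budget in differential privacy by bounding adversaries' odds of learning sensitive information. arXiv:2607.04004, 2026.
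\bibitem{SWC} S.~Song, Y.~Wang and K.~Chaudhuri. Pufferfish privacy mechanisms for correlated data. \emph{SIGMOD}, 2017.
\bibitem{Sor} J.~R.~S{\o}rensen, H.~S.~Christensen, R.~R.~K.~J{\o}rgensen and M.~B{\o}gsted. Bounds on the posterior-to-prior ratios for inclusion belief under bounded differential privacy. arXiv:2608.30473, 2026.
\bibitem{VW} S.~Vadhan and T.~Wang. Concurrent composition of differential privacy. \emph{TCC}, 2021.
\bibitem{VZ} S.~Vadhan and W.~Zhang. Concurrent composition theorems for differential privacy. \emph{STOC}, 2023.
\bibitem{ZDW} Y.~Zhu, J.~Dong and Y.-X.~Wang. Optimal accounting of differential privacy via characteristic function. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Additional Results}\label{app:results}

\subsection{A Composition Theorem for Many Datasets}

Fix a countable index set containing $0$, and a sign $s_m\in\{1,-1\}$ for each index $m\ne0$. Call weights $w=(w_m)$ \emph{aligned} if $\sum_m|w_m|<\infty$ and $s_mw_m\ge0$ for all $m\ne0$. An \emph{experiment} is a family $\mathbf P=(P_m)$ of laws on a common space. Products of experiments are taken index by index. The \emph{value} of an experiment is
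\begin{equation}\label{eq:val}
\Val(w,\mathbf P)=\sup_\phi\sum_m w_mP_m\phi=\int\Big(\sum_m w_m\frac{dP_m}{d\nu}\Big)_+d\nu,
\end{equation}
where $\nu$ is any $\sigma$-finite measure dominating the family. For power functions $G=(G_m)_{m\ne0}$, let $\mathbf Q(G)$ be the experiment with the uniform law at index $0$ and the law $Q^{G_m}_{s_m}$ at index $m$.

\begin{lem}\label{lem:one}
Suppose $(P_m,P_0)$ obeys $G_m$ for all $m\ne0$. For every experiment $\mathbf K$ and all aligned $w$,
\[
\Val(w,\mathbf P\otimes\mathbf K)\le\Val(w,\mathbf Q(G)\otimes\mathbf K).
\]
\end{lem}

\begin{lem}\label{lem:comp}
Let $x^{(m)}$ be datasets, not necessarily distinct. Suppose that for every $j$, every $m\ne0$ and every strategy for querying $M_j$ alone, the transcript laws at $(x^{(m)},x^{(0)})$ obey a power function $g_{j,m}$. Let $\mathbf T$ consist of the transcript laws, at the datasets $x^{(m)}$, of an analyst who queries $M_1,\dots,M_k$ concurrently. For all aligned $w$,
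\[
\Val(w,\mathbf T)\le\Val\Big(w,\bigotimes_{j=1}^k\mathbf Q\big((g_{j,m})_m\big)\Big).
\]
\end{lem}

\subsection{Comparison with Pairwise Accounting}

\begin{prop}\label{prop:pair}
In Example~\ref{ex:pure}, take $k=3$, $\varepsilon=\log2$, $p=3/4$ and $q=1/3$. There are laws $B_1,B_0,B_{-1}$ such that every pair $(B_z,B_{z'})$ is a post-processing of $(Q_z,Q_{z'})$, but an output drawn from $B_{z(X_i)}$ violates the upper bounds in Theorem~\ref{thm:risk}(a) and (c) for some $\beta$ and $a$.
\end{prop}

\begin{prop}\label{prop:clt}
Let $g$ be a power function with $g(0)=0$, and suppose $\xi=g'-1$ has $0<\|\xi\|_2<\infty$. Fix $\sigma>0$, and let every $g_j(\alpha)$ equal $(1-\gamma)\alpha+\gamma g(\alpha)$, where $\gamma=\sigma/(\sqrt k\,\|\xi\|_2)$. As $k\to\infty$, $r_\beta(p,q)$ converges to the value obtained by replacing $Q_z$ with $\mathcal N(v_z,I_2)$, where
\[
v_0=0,\qquad |v_1|=|v_{-1}|=\sigma,\qquad \langle v_1,v_{-1}\rangle=\rho\sigma^2,\qquad
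\rho=\|\xi\|_2^{-2}\int_0^1\xi(u)\xi(1-u)\,du .
\]
For the Gaussian $g$ in \eqref{eq:gs}, $\|\xi\|_2^2=e^{\mu^2}-1$ and $\rho=-e^{-\mu^2}$. If $|\rho|<1$ and $p,q<1$, then minimizing the two terms of $c(\psi)$ separately in the limiting problem gives a strictly larger risk bound, for every $\beta\in(0,1)$.
\end{prop}

\section{Proofs}\label{app:proofs}

We use four elementary facts.

\medskip\noindent\textbf{(F1)} \emph{The pairs $(Q^g_1,Q^g_0)$ and $(Q^g_{-1},Q^g_0)$ obey $g$.} The law $Q_1^g$ has an atom $g(0)$ at zero and a nonincreasing density $g'$ elsewhere. So a test with uniform mean $\alpha$ has $Q^g_1$-mean at most $g(0)+\int_0^\alpha g'=g(\alpha)$. Reflection handles the other pair. In particular, the rounded canonical mechanisms are $g_j$-private.

\medskip\noindent\textbf{(F2)} For $\alpha\in[0,1]$, the interval $J_\alpha=[0,\alpha]\cap[0,1)$ satisfies
\[
Q^g_1(J_\alpha)=g(\alpha),\qquad Q^g_0(J_\alpha)=\alpha,\qquad Q^g_{-1}(J_\alpha)=1-g(1-\alpha).
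\]

\noindent\textbf{(F3)} Under any finite measure on $[0,1]^k$, every test is an $L^1$ limit of tests that depend only on the coordinates rounded down to a dyadic grid. This follows from martingale convergence.

\medskip\noindent\textbf{(F4)} For any observation $O$ and $a\in(0,1)$, with $\lambda=(1-a)pq/a$,
\[
\E(\Pm[A\mid O]-a)_+=\sup_\phi\E[(\one_A-a)\phi(O)]
=a\sup_\phi\big\{\lambda\E[\phi(O)\mid A]-\E[\phi(O)\one_{A^c}]\big\}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:one}]
First omit $\mathbf K$. Given a test $\phi$, put $\alpha=P_0\phi$. If $s_m=1$, use $P_m\phi\le G_m(\alpha)$. If $s_m=-1$, apply the hypothesis to $1-\phi$ to get $P_m\phi\ge1-G_m(1-\alpha)$. By (F2), the single test $\one_{J_\alpha}$ attains all these bounds in $\mathbf Q(G)$, and it has mean $\alpha$ at index $0$. Since $w$ is aligned, $\Val(w,\mathbf P)\le\Val(w,\mathbf Q(G))$.

Now let $\mathbf K$ have densities $k_m$ with respect to $\nu$. By \eqref{eq:val} and Tonelli's theorem,
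\[
\Val(w,\mathbf P\otimes\mathbf K)=\int\Val\big((w_mk_m(u))_m,\mathbf P\big)\,d\nu(u),
\]
and likewise with $\mathbf Q(G)$ in place of $\mathbf P$. The weights $(w_mk_m(u))_m$ are aligned for almost every $u$. Apply the first paragraph under the integral.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
By conditioning on the analyst's coins, we may assume that the analyst is deterministic.

\emph{Step 1: the remaining power of a mechanism.} Fix $j$, a history $h$ of $M_j$, and $m\ne0$. For $t\ge0$ and $\alpha\in[0,1]$, define
\[
D^j_{m,h}(t)=\sup\{P_m\phi-tP_0\phi\},\qquad
G^j_{m,h}(\alpha)=\inf_{t\ge0}\{D^j_{m,h}(t)+t\alpha\}.
\]
The supremum is over strategies that continue querying $M_j$ alone from $h$, within the cap on rounds, and over tests of the resulting answers. Here $P_m$ is the law generated by the kernels $\kappa_{x^{(m)}}$, so it is defined even when $h$ has probability zero.

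We have $D^j_{m,h}(0)=1$, and constant tests give $D^j_{m,h}(t)\ge(1-t)_+$. Hence $\alpha\le G^j_{m,h}(\alpha)\le1$. As an infimum of nondecreasing affine functions, $G^j_{m,h}$ is concave, nondecreasing and upper semicontinuous on $[0,1]$. It is therefore continuous, and so is a power function.

For the empty history,
\begin{equation}\label{eq:root}
G^j_{m,\emptyset}\le g_{j,m}.
\end{equation}
Indeed, for $\alpha>0$ let $t\ge0$ be a supergradient of $g_{j,m}$ at $\alpha$. By hypothesis,
\[
D^j_{m,\emptyset}(t)\le\sup_{\alpha'}\{g_{j,m}(\alpha')-t\alpha'\}=g_{j,m}(\alpha)-t\alpha .
\]
The case $\alpha=0$ follows by continuity. Write $\mathbf Q^j_h=\mathbf Q((G^j_{m,h})_m)$.

\emph{Step 2: one query.} Fix a query $e$ to $M_j$ at history $h$. Abbreviate $\kappa_m(o)=\kappa_{x^{(m)}}(o\mid h,e)$, and let $h_o$ be $h$ extended by $(e,o)$. Let $\mathbf P$ be the experiment that, at index $m$, draws $o\sim\kappa_m$ and then draws $u$ from the $m$th law of $\mathbf Q^j_{h_o}$. We claim that $(P_m,P_0)$ obeys $G^j_{m,h}$.

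Take a test $\phi(o,u)$ and $t\ge0$. Put $\alpha_o=\int_0^1\phi(o,u)\,du$, and put $t_o=t\kappa_0(o)/\kappa_m(o)$ when $\kappa_m(o)>0$. Then
\begin{align*}
P_m\phi-tP_0\phi
&\le\sum_{o:\,\kappa_m(o)>0}\kappa_m(o)\big\{G^j_{m,h_o}(\alpha_o)-t_o\alpha_o\big\}\\
&\le\sum_{o:\,\kappa_m(o)>0}\kappa_m(o)\,D^j_{m,h_o}(t_o)\ \le\ D^j_{m,h}(t).
\end{align*}
The first inequality uses (F1) and drops nonpositive terms. The second uses the definition of $G^j_{m,h_o}$. For the third, consider the strategy that asks $e$ and, on answer $o$, uses a continuation and test within $\epsilon'$ of the supremum $D^j_{m,h_o}(t_o)$. It uses the zero test if $\kappa_m(o)=0$. Its payoff is at least the last sum minus $\epsilon'$, and $\epsilon'>0$ is arbitrary. Thus $P_m\phi\le D^j_{m,h}(t)+tP_0\phi$ for all $t\ge0$, which proves the claim.

\emph{Step 3: backward induction.} Consider a node of the analyst's decision tree at which the mechanisms have histories $h_1,\dots,h_k$. Let $\mathbf T'$ be the experiment formed by all later answers. We show that for all aligned $w$,
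\begin{equation}\label{eq:ind}
\Val(w,\mathbf T')\le\Val\Big(w,\bigotimes_l\mathbf Q^l_{h_l}\Big).
\end{equation}
We induct on the maximal number of remaining rounds. If the analyst stops, the left side is $(\sum_mw_m)_+$, which a constant test achieves on the right.

Otherwise the analyst sends some query $e$ to some $M_j$. Use the notation of Step 2 with $h=h_j$, and let $\mathbf K=\bigotimes_{l\ne j}\mathbf Q^l_{h_l}$. Let $\mathbf T'_o$ be the experiment that follows answer $o$. The weights $w^o_m=w_m\kappa_m(o)$ are aligned, and
\[
\Val(w,\mathbf T')=\sum_o\Val(w^o,\mathbf T'_o)
\le\sum_o\Val(w^o,\mathbf Q^j_{h_o}\otimes\mathbf K)
=\Val(w,\mathbf P\otimes\mathbf K)
\le\Val(w,\mathbf Q^j_h\otimes\mathbf K).
\]
The equalities follow from \eqref{eq:val}. The first inequality is the induction hypothesis, and the second follows from Step 2 and Lemma~\ref{lem:one}. This proves \eqref{eq:ind}.

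Finally, apply \eqref{eq:ind} at the root. By (F1) and \eqref{eq:root}, the laws of $\mathbf Q^j_\emptyset$ at indices $(m,0)$ obey $g_{j,m}$. Lemma~\ref{lem:one} lets us replace $\mathbf Q^j_\emptyset$ by $\mathbf Q((g_{j,m})_m)$, one $j$ at a time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $B=\{X_i=y\}$ and fix a value $v$ of $X_{-i}$. Apply Lemma~\ref{lem:comp} with these indices:
\begin{itemize}
\item index $0$, with dataset $(\bot,v)$ and weight $-(1-p)$;
\item one index of sign $1$, with dataset $(y,v)$ and weight $\lambda$;
\item for each $y'\in\cY\setminus\cS$, an index of sign $-1$, with dataset $(y',v)$ and weight $-\Pm[X_i=y']$.
\end{itemize}
Each dataset equals $(\bot,v)$ or adds one record to it, so we may take $g_{j,m}=g_j$. The indices of sign $-1$ then share the law $Q_{-1}$ and have total weight $-p(1-q)$. The bound in Lemma~\ref{lem:comp} is therefore $V(\lambda)$.

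Let $\bar\phi(x)$ be the mean of $\phi(T^*)$ on dataset $x$. A test of $T^*$ induces a test of the transcript, so
\[
\lambda\bar\phi(y,v)-(1-p)\bar\phi(\bot,v)-\sum_{y'\in\cY\setminus\cS}\Pm[X_i=y']\,\bar\phi(y',v)\le V(\lambda).
\]
Averaging over $v$ and using the two assumptions gives \eqref{eq:key}. Averaging further over the law of $X_i$ given $A$ gives the case $B=A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Mixing tests shows that $C$ is convex on $[0,1]$, and $C$ is nondecreasing by definition. So it is continuous at $\beta$ and has a subgradient $\lambda\ge0$ there. Every test satisfies
\[
c(\psi)\ge C(Q_1\psi)\ge C(\beta)+\lambda(Q_1\psi-\beta),
\]
and hence
\begin{equation}\label{eq:sub}
V(\lambda)\le\lambda\beta-C(\beta).
\end{equation}
The reverse inequality holds for every $\lambda\ge0$ by \eqref{eq:defs}. This proves $C(\beta)=\max_{\lambda\ge0}\{\lambda\beta-V(\lambda)\}$.

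(a) Let $F=\{r_i(T^*)>r_\beta\}$, $s=\Pm[F\mid A]$ and $\bar s=\max\{s,\Pm[F\mid B]\}$. Suppose $\bar s\ge\beta$. Apply \eqref{eq:key} to the test $(\beta/\bar s)\one_F$, conditioning on whichever of $A$ and $B$ attains $\bar s$. With \eqref{eq:sub}, this gives
\[
\Pm[F\cap A^c]\ge\bar s\,C(\beta)/\beta\ge s\,C(\beta)/\beta .
\]
Hence $\Pm[F]\ge s\,(pq+C(\beta)/\beta)=s/r_\beta$. On the other hand $\Pm[F]>0$, so
\[
s=\E[r_i(T^*)\one_F]>r_\beta\Pm[F].
\]
This is a contradiction, so $\bar s<\beta$.

(b) We may assume $r>0$. Since $r<r_\beta$, we have $\beta>r(pq\beta+C(\beta))$. By continuity, the same holds at some $\beta'\in(\beta,1)$. Take a nearly optimal test for $C(\beta')$ and scale it down so that $Q_1\psi=\beta'$. Then
\[
Q_1\psi>\beta,\qquad Q_1\psi>r\,(pq\,Q_1\psi+c(\psi)).
\]
Both inequalities are strict. By (F3) applied to $Q_1+Q_0+Q_{-1}$, we may take $\psi$ to depend only on rounded canonical outputs. Release a bit that equals one with probability $\psi$. Given $A$, the bit equals one with probability $Q_1\psi>\beta$. The relative risk at that output is $Q_1\psi/(pq\,Q_1\psi+c(\psi))>r$.

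(c) We have $H_{p,q}(a)=aV((1-a)pq/a)$, so the upper bound follows from (F4) and \eqref{eq:key} with $B=A$. By (F3) and (F4), the rounded canonical outputs approach this value as the grid is refined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The first assertion follows from Theorem~\ref{thm:risk}(a) and (b).

For $k=1$, let $\alpha=\min\{u:g(u)\ge\beta\}$. By (F1), a test with $Q_1\psi\ge\beta$ has $Q_0\psi\ge\alpha$, and so
\[
Q_{-1}\psi\ge1-g(1-Q_0\psi)\ge1-g(1-\alpha).
\]
By (F2), $J_\alpha$ attains both bounds. Thus
\[
C(\beta)=(1-p)\alpha+p(1-q)\{1-g(1-\alpha)\}.
\]
For the $(\varepsilon,\delta)$ power function and $s\in[0,1]$, both $\min\{u:g(u)\ge s\}$ and $1-g(1-s)$ equal
\[
\max\{0,\ e^{-\varepsilon}(s-\delta),\ 1-\delta-e^\varepsilon(1-s)\}.
\]
The second entry minus the third is $(1-e^{-\varepsilon})\{e^\varepsilon(1-s)-(s-\delta)\}$, which is nonnegative for $s\le1/2$. Therefore $\alpha=e^{-\varepsilon}(\beta-\delta)\le1/2$ and $1-g(1-\alpha)=e^{-\varepsilon}(\alpha-\delta)_+$. This proves \eqref{eq:closed}.

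With $v=e^\varepsilon$, we can write
\[
\frac{C(\beta)}{\beta}=\max\left\{\frac{(1-p)(1-\eta)}{v},\ \frac Kv+\frac{p(1-q)(1-\eta)}{v^2}\right\}.
\]
The budget is admissible exactly when this is at least $b$, which always holds if $b\le0$. For $b>0$, the condition is that $v\le(1-p)(1-\eta)/b$ or
\[
bv^2-Kv-p(1-q)(1-\eta)\le0.
\]
The smaller root of the quadratic is nonpositive, so the second condition says that $v$ is at most the larger root. This is \eqref{eq:eps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Given $W$, Assumption~\ref{as:2} holds. By Theorem~\ref{thm:risk}(c) and (F4), every test satisfies
\[
\E[(\one_A-a)\phi(T^*)\mid W]\le H_{p(W),q(W)}(a).
\]
If $p(W)q(W)=0$, this is immediate because the left side is nonpositive and $H=0$. Averaging and using (F4) gives the upper bound.

For the lower bound, let $\alpha$ attain $\tau$, and let $n=\lfloor(N-1)/2\rfloor$. Assign the sign $1$ to $n$ individuals other than $i$, and the sign $-1$ to $n$ more. Run the rounded canonical mechanisms, and let $M_1$ also output an independent bit for each such individual $l$. The bit has mean $g_1(\alpha)$ if $z(x_l)$ equals the assigned sign, and mean $\alpha$ otherwise. Adding a record changes the law of at most one independent component of the output. By (F1) and (F2), $M_1$ remains $g_1$-private.

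Let $\vartheta_z=\Pm[z(X_i)=z\mid W]$ for $z=\pm1$. Let $\hat\vartheta_z$ be the average of the bits with sign $z$, minus $\alpha$, divided by $\tau$. Given $W$, this estimate is unbiased with variance at most $1/(4n\tau^2)$. Hence $\E\|\hat\vartheta-\vartheta\|_1\le1/(\tau\sqrt n)$.

Given $W$, a test $\psi$ of the canonical outputs has $\E[(\one_A-a)\psi\mid W]=J(\vartheta,\psi)$, where
\[
J(\vartheta,\psi)=-aQ_0\psi+\vartheta_1\{(1-a)Q_1\psi+aQ_0\psi\}+a\vartheta_{-1}\{Q_0\psi-Q_{-1}\psi\}.
\]
This function is $1$-Lipschitz in $\vartheta\in\mathbb R^2$ for the $\ell_1$ norm, and $\sup_\psi J(\vartheta,\psi)=H_{p(W),q(W)}(a)$.

The estimate $\hat\vartheta$ takes finitely many values. Given $\epsilon'>0$, (F3) provides a grid and, for each value, a test $\hat\psi$ of the rounded outputs that is within $\epsilon'$ of maximizing $J(\hat\vartheta,\cdot)$. Given $W$, the bits are independent of $X_i$ and of the canonical outputs. Thus
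\[
\E(a_i(T^*)-a)_+\ge\E J(\vartheta,\hat\psi)\ge\bar H(a)-2\,\E\|\hat\vartheta-\vartheta\|_1-\epsilon'.
\]
Letting $\epsilon'\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
Condition on $R=x^{(0)}$. For each possible value $(x,z)$ of $(X,Z)$ with $z\ne0$, take an index with dataset $x$, the sign of $z$, and weight
\[
(\one\{z>0\}-a)\,\Pm[X=x,Z=z\mid R].
\]
Give index $0$ the weight $-a\Pm[Z=0\mid R]$, noting that $Z=0$ forces $X=R$. These weights are aligned.

Since $g_j$ is symmetric, we can chain its guarantee along a shortest path from $x^{(0)}$ to $x$. Since $g_j(\alpha)\ge\alpha$ and $d(x,x^{(0)})\le|z|$, the transcript laws of $M_j$ at $(x,x^{(0)})$ obey the power function $g_j^{\circ|z|}$. Lemma~\ref{lem:comp} gives
\[
\E[(\one_A-a)\phi(T^*)\mid R]\le\sup_\psi\E[(\one_A-a)\psi(U)\mid R].
\]
Averaging over $R$ and using (F4) proves the second bound.

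By (F4), the second bound for all $a$ is \eqref{eq:key} for $B=A$ and all $\lambda>0$, with $V$ now defined from the observation $(R,U)$. The case $\lambda=0$ is trivial. The proof of Theorem~\ref{thm:risk}(a) then applies with $Q_1\psi$ and $c(\psi)$ replaced by $\E[\psi\mid A]$ and $\E[\psi\one_{A^c}]$. This proves the first bound.

Now suppose $R$ is independent of $Z$. Then $R$ is independent of $(Z,U)$. Averaging a test over $R$ shows that tests of $U$ alone suffice in both bounds.

It remains to check that $x\mapsto Q^{g}_{\zeta(x)}$ is $g$-private for symmetric $g$. For $z\ge0$, define
\[
\chi(u)=\min\{t\in[0,1]:g^{\circ z}(t)\ge u\},
\]
where $g^{\circ0}$ is the identity. Then $\chi(u)\le t$ if and only if $u\le g^{\circ z}(t)$. So $\chi$ maps $(Q^g_1,Q^g_0)$ to $(Q^g_{z+1},Q^g_z)$. By (F1) and symmetry, the latter pair obeys $g$ in both orders. Reflection gives the same for $(Q^g_{-z-1},Q^g_{-z})$. Adding a record changes $\zeta$ by at most one, so the mechanism is $g$-private.

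Hence every rounding of $U$ is a release. The arguments for Theorem~\ref{thm:risk}(b) and (c), with (F3) applied to the marginal law of $U$, give sharpness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
List means under $(Q_1,Q_0,Q_{-1})$ in units of $1/216$. Each of the $27$ sequences of intervals has mass $(4^l,8,4^n)$, with $(l,n)$ as in Example~\ref{ex:pure}. Since $1-p=1/4$ and $p(1-q)=1/2$,
\[
864\,V(5/2)=\sum_{\text{sequences}}(10\cdot4^l-8-2\cdot4^n)_+ .
\]
The positive terms are those with $l\ge2$, or with $l=1$ and $n\le1$. These sequences have total mass $(196,128,43)$, so the sum is $1960-128-86=1746$.

Extend the indicator of this set by giving weight $s$ to one sequence with $(l,n)=(1,2)$, and weight $t$ to the sequence with $(l,n)=(0,0)$. The choices $(s,t)=(\frac14,0)$, $(0,1)$ and $(\frac1{20},\frac15)$ give tests with means
\[
(197,130,47),\qquad(197,136,44),\qquad(196.4,130,44).
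\]
Let $B_1,B_0,B_{-1}$ be Bernoulli with means $(197,130,44)/216$. Each pair of them is produced by one of the three tests.

However, $10\cdot197-130-2\cdot44=1752>1746$. By (F4), the bound in (c) fails at $a=1/11$. For $\beta=197/216$, we have $C(\beta)\ge\frac52\beta-V(\frac52)=224/864$. The output $1$ has probability $\beta$ given $A$, and joint probability $218/864$ with $A^c$. Its relative risk therefore exceeds $r_\beta$, so (a) fails as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Under $Q_0$, the $U_j$ are independent uniforms, and the densities of $Q_{\pm1}$ are
\[
L_1=\prod_j(1+\gamma\xi(U_j)),\qquad L_{-1}=\prod_j(1+\gamma\xi(1-U_j)).
\]
We have $\int\xi=0$. Since $\xi\in L^2$, $\max_j\gamma|\xi(U_j)|\to0$ in probability. A Taylor expansion and the law of large numbers give
\[
\log L_1=\gamma\sum_j\xi(U_j)-\sigma^2/2+o_P(1),
\]
and similarly for $L_{-1}$. By the central limit theorem, $(L_1,L_{-1})$ converges in law to the pair of likelihood ratios of $\mathcal N(v_{\pm1},I_2)$ under $\mathcal N(0,I_2)$.

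The second moments of $L_{\pm1}$ equal $(1+\sigma^2/k)^k\le e^{\sigma^2}$. By uniform integrability,
\[
V(\lambda)=\int\big(\lambda L_1-(1-p)-p(1-q)L_{-1}\big)_+\,dQ_0
\]
converges to its Gaussian counterpart. The functions $V$ are $1$-Lipschitz, so the convergence is uniform on bounded intervals. Since $V(\lambda)\ge\lambda-1$, the maximum in $C(\beta)=\max_\lambda\{\lambda\beta-V(\lambda)\}$ can be restricted to $\lambda\le1/(1-\beta)$. Hence $C(\beta)$ and $r_\beta$ converge.

For Gaussian $g$, the pair $(g'(U),g'(1-U))$ has the law of $(e^{\mu G-\mu^2/2},e^{-\mu G-\mu^2/2})$ with $G$ standard normal. Thus $\|\xi\|_2^2=e^{\mu^2}-1$ and $\int\xi(u)\xi(1-u)\,du=e^{-\mu^2}-1$, which gives $\rho=-e^{-\mu^2}$.

Finally, consider the limiting problem with $|\rho|<1$. By the Neyman--Pearson lemma, the infimum $C(\beta)$ is attained. Subject to $Q_1\psi\ge\beta$, the separate minimizers of $Q_0\psi$ and $Q_{-1}\psi$ are unique up to null sets. They are half-planes with normals $v_1$ and $v_1-v_{-1}$, which are not parallel. No test attains both minima, so $C(\beta)$ strictly exceeds their weighted sum when $p,q<1$.
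\end{proof}

\end{document}
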